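\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\cA}{\mathcal A}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cM}{\mathcal M}
\newcommand{\cT}{\mathcal T}
\newcommand{\cN}{\mathcal N}
\newcommand{\fa}{\mathfrak a}
\newcommand{\fc}{\mathfrak c}
\newcommand{\bn}{\mathbf n}
\newcommand{\bu}{\mathbf u}
\newcommand{\bd}{\mathbf d}
\newcommand{\one}{\mathbf 1}
\newcommand{\ii}{\mathrm i}
\newcommand{\RES}{\mathrm{RES}}
\newcommand{\ERR}{\mathrm{ERR}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\arsinh}{arsinh}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{\bf Why two iterations? Fine-mesh convergence rates of block preconditioned GMRES in liquid crystal director modeling}
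\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\vspace{-1.2cm}

\noindent\hrulefill\\
{\bf Abstract.}
GMRES with the two-parameter block (BPT) preconditioner has been reported to solve the double saddle point systems of a one-dimensional liquid crystal cell in two steps, for every mesh, voltage and tuning parameter $\theta$ tested. We explain this and find the rate for general right-hand sides. We work in exact arithmetic and let $h\to0$ at a fixed step $k$. The matrix is the Hessian at a fixed smooth state with planar anchoring, and its director part is assumed positive definite on tangent fields. For $0<\theta<1$ and the all-ones test solution, the second relative residual and error are asymptotic to explicit multiples of $h^2$ and $h^{1/2}$. The constants do not involve the electric coupling block, and for $\theta=0.1$ they match the published errors on all eight meshes. For Gaussian and worst-case right-hand sides the asymptotic convergence factor is exactly $\theta/(1+\sqrt{1-\theta^2})$. For $\theta=0$, at an on-state equilibrium, the worst-case residual is $(L/4)^{2k}/(k!)^2$ up to powers of $k$, from above and from below, where $L$ is an explicit integral bounded independently of the voltage.

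\noindent\hrulefill

\section{Introduction}

A nematic liquid crystal between two parallel electrodes is described by a unit director $\bn=(u,v,w)$ and an electric potential $U$, both functions of the position $t\in[0,1]$. Its equilibria are the stationary points of
\begin{equation}\label{energy}
\frac12\int_0^1\Big[\,|\bn'|^2-\hat\alpha^2(\hat\beta+w^2)(U')^2\Big]dt,\qquad |\bn|=1,
\end{equation}
where $\hat\alpha>0$ is the scaled voltage and $\hat\beta>0$ is a material constant \cite{RG,Stewart}. Piecewise linear elements of size $h=1/(l+1)$, Lagrange multipliers and Newton's method lead to systems of order $5l$,
\begin{equation}\label{sys}
\cA\bu\equiv\begin{pmatrix}A&B^T&C^T\\B&0&0\\C&0&-D\end{pmatrix}
\begin{pmatrix}x\\y\\z\end{pmatrix}=\bd .
\end{equation}

These systems have become a standard test for double saddle point solvers. Ramage and Gartland \cite{RG} solved them by a nullspace method. Beik and Benzi \cite{BB} studied block diagonal and block triangular preconditioners, and L.~and M.~Bergamaschi \cite{Berg} recently gave eigenvalue bounds for block diagonal Schur complement preconditioners. Makhdomi, Salkuyeh and Ahmadnasab \cite{MSA} proposed the BPT preconditioner
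\[
\cQ=\begin{pmatrix}A+\alpha B^TB&B^T&0\\B&-\beta I&0\\C&0&-D\end{pmatrix},
\]
with the parameters
\begin{equation}\label{est}
\alpha=\frac{\tr(C^T\diag(D)^{-1}C)}{l},\qquad
\beta=\frac{\theta\,b_0}{(1-\theta)(l+\alpha b_0)},\qquad b_0=\tr(B\diag(A)^{-1}B^T),
\end{equation}
where $\theta$ is small. In their experiments the exact solution is the vector of ones, and flexible GMRES reaches the relative residual $10^{-10}$ in exactly two steps. The count is the same for up to $2.6$ million unknowns, for eight voltages, and for $\theta$ between $10^{-4}$ and $10^{-1}$. The eigenvalue inclusion proved in \cite{MSA} does not account for this. Since $\cQ$ omits the block $C^T$ altogether, it is natural to ask why two steps suffice, and how many are needed for other data.

It is well known that the right-hand side can strongly affect GMRES \cite{CLS,TPW}. For compact perturbations of the identity, superlinear upper bounds in terms of sums or products of singular values go back to Winther \cite{Winther} and Moret \cite{Moret}; see \cite{AK,FKLR} for mesh-independent versions. Blechta \cite{Blechta} showed that linear convergence bounds are stable under compact perturbations. Beckermann and Kuijlaars \cite{BK} obtained asymptotic rates from the density of the eigenvalues. We know of no lower bound or exact rate for preconditioned GMRES on \eqref{sys}.

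In this work we answer both questions in the limit $h\to0$. Under the hypotheses (H) and (P) of Section~\ref{sec2}, which say that the director Hessian is positive on tangent fields and that the parameters scale as in \eqref{est}, we prove the following.
\begin{enumerate}
\item For $0<\theta<1$ and the all-ones solution, we find the exact leading terms of the residual and the error at every step $k\ge2$. They would be the same if $C$ were zero (Theorem~\ref{th:ones}). The reason is that \eqref{energy} depends on $U$ only through $U'$, so that $C^T$ almost annihilates a constant potential. A smooth perturbation of the potential that couples to the director raises the second residual from order $h^2$ to order $h^{3/2}$ (Theorem~\ref{th:pert}).
\item For $0<\theta<1$ and Gaussian or worst-case right-hand sides, convergence is linear, with asymptotic factor exactly $\theta/(1+\sqrt{1-\theta^2})$ (Theorems~\ref{th:random} and~\ref{th:worst}).
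\item For $\theta=0$, at an on-state equilibrium, the worst-case residual is $k^{O(1)}(L/4)^{2k}/(k!)^2$, with an explicit $L<4\arsinh(\hat\beta^{-1/2})$ (Theorem~\ref{th:fact}). The classical product of the $k$ largest eigenvalues of the compact part overestimates this by the factor $(4/\pi)^{2k}$, up to powers of $k$.
\end{enumerate}

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_F$ is the Frobenius norm, $\cN(B)$ is the null space of $B$, and $\one$ is a vector of ones. For vectors and matrices, $O(\cdot)$ refers to $\|\cdot\|$. The letter $c$ denotes positive constants independent of $h$. We write $a\sim b$ if $a/b\to1$, and $a\asymp b$ if $a/b$ stays between positive constants. A factor $k^{O(1)}$ lies between two fixed powers of $k$ for $k\ge2$. The set of real polynomials $p$ of degree at most $k$ with $p(0)=1$ is $\mathbb P_k$.

GMRES is preconditioned on the right, starts from zero, and uses exact solves with $\cQ$. Its relative residual at step $k$ is thus
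\[
\RES_k=\min_{p\in\mathbb P_k}\|p(\cA\cQ^{-1})\bd\|/\|\bd\|,
\]
and $\ERR_k$ denotes the relative Euclidean error of the same iterate.

The paper is organized as follows. Section~\ref{sec2} describes the preconditioned matrix on fine meshes. Section~\ref{sec3} explains the two-step convergence, and Section~\ref{sec4} treats general right-hand sides. Section~\ref{sec5} contains the spectral analysis at an on-state and the factorial law. Section~\ref{sec6} compares the theory with the published experiments, and Section~\ref{sec7} concludes.

\section{The BPT preconditioner on fine meshes}\label{sec2}

A \emph{state} consists of a unit vector field $\bn\in C^2[0,1]$ with $w(0)=w(1)=0$, a potential $U\in C^2[0,1]$ and a multiplier $\lambda\in C[0,1]$. It need not be an equilibrium. Put $E=U'$ and $\epsilon=\hat\beta+w^2$. A subscript $j$ denotes the value at the node $jh$, and
\[
\bar E_j=(U_{j+1}-U_j)/h,\qquad \bar\epsilon_j=(\epsilon_j+\epsilon_{j+1})/2 .
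\]
A vector $x\in\mathbb R^{3l}$ has nodal blocks $x_j\in\mathbb R^3$ with third entry $x_{j,3}$. The unknowns are extended by zero to $j=0,l+1$, and $(\nabla x)_j=x_{j+1}-x_j$. We write $K=\operatorname{tridiag}(-1,2,-1)\in\mathbb R^{l\times l}$, and recall that $h\|x\|\le\|\nabla x\|$ and $\tr K^{-1}=O(h^{-2})$.

We discretize \eqref{energy} with the trapezoidal rule on each cell, and attach the multiplier $h\lambda_j$ to the constraint $\frac12(|\bn_j|^2-1)=0$. The Hessian at the nodal values of the state is the matrix in \eqref{sys}, with
\begin{align*}
x^TAx&=h^{-1}\|\nabla x\|^2+h\sum_{j=1}^l\Big[\lambda_j|x_j|^2-\tfrac12\hat\alpha^2(\bar E_{j-1}^2+\bar E_j^2)x_{j,3}^2\Big],\qquad (Bx)_j=\bn_j\cdot x_j,\\
z^TCx&=-\hat\alpha^2\sum_{j=0}^l\pi_j(x)(\nabla z)_j,\qquad \pi_j(x)=\bar E_j(w_jx_{j,3}+w_{j+1}x_{j+1,3}),\\
z^TDz&=\hat\alpha^2h^{-1}\sum_{j=0}^l\bar\epsilon_j(\nabla z)_j^2 .
\end{align*}
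In particular $BB^T=I$. Let $S=C^TD^{-1}C$. Maximizing $2z^TCx-z^TDz$ over the differences $(\nabla z)_j$, whose sum is zero, gives
\begin{equation}\label{S}
x^TSx=\hat\alpha^2\min_{\kappa\in\mathbb R}\;h\sum_{j=0}^l\frac{(\pi_j(x)-\kappa)^2}{\bar\epsilon_j},\qquad\text{so that}\quad \|S\|=O(h).
\end{equation}
The continuous counterparts of $A$ and $S$ are the two parts of the second variation of the energy (compare \cite{Gartland}),
\[
\fa(X)=\int_0^1\big(|X'|^2+\lambda|X|^2-\hat\alpha^2E^2X_3^2\big)dt,\qquad
\fc(X)=\hat\alpha^2\min_{\kappa}\int_0^1\frac{(2EwX_3-\kappa)^2}{\epsilon}\,dt .
\]
We make the following two assumptions throughout.
\begin{itemize}
\item[(H)] The form $\fa$ is positive definite on $\cT=\{X\in H_0^1(0,1)^3:\bn\cdot X=0\}$.
\item[(P)] The parameters satisfy $\alpha,\beta\ge0$, $\alpha=O(h)$ and $\beta/h\to\tau:=\theta/(2-2\theta)$, where $0\le\theta<1$ is fixed.
\end{itemize}
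Lemma~\ref{lem:on} below shows that (H) holds at every on-state. The choice \eqref{est} satisfies (P). Indeed, $C$ has $O(l)$ nonzero entries, all bounded, while $\diag(D)^{-1}=O(h)$ and $b_0\sim lh/2$.

By (H) and the compactness of the embedding $H_0^1\subset C[0,1]$, the norm $\fa^{1/2}$ is equivalent to the $H^1$ norm on $\cT$, and $\fc$ is compact relative to $\fa$. Let $\sigma_1\ge\sigma_2\ge\dots\ge0$ be the max--min values of $\fc/\fa$ on $\cT$. They tend to zero. Let $\sigma_j^h$ be the max--min values of $x^TSx/x^TAx$ on $\cN(B)$.

\begin{lemma}\label{lem:conv}
For small $h$ we have $x^TAx\ge ch^{-1}\|\nabla x\|^2$ on $\cN(B)$. Moreover, $\sigma_j^h\to\sigma_j$ for each $j$.
\end{lemma}

\begin{proof}
Suppose that $x^h\in\cN(B)$ and that $h^{-1}\|\nabla x^h\|^2$ is bounded. Along a subsequence, the piecewise linear interpolants converge uniformly, and weakly in $H^1$, to some $X\in\cT$. Then
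\begin{equation}\label{lsc}
\fa(X)\le\liminf\,(x^h)^TAx^h,\qquad \fc(X)=\lim\,(x^h)^TSx^h .
\end{equation}
If the first claim failed, we could take $h^{-1}\|\nabla x^h\|^2=1$ and $\limsup (x^h)^TAx^h\le0$. Then $X=0$ by (H), so that $(x^h)^TAx^h\to1$, a contradiction.

The nodal values of a fixed $X\in\cT$ lie in $\cN(B)$, and both discrete forms converge on them. Hence $\liminf\sigma_j^h\ge\sigma_j$. Conversely, let $\sigma_j^h\to\sigma>0$ along a subsequence. Apply \eqref{lsc} to combinations of the first $j$ $A$-orthonormal eigenvectors. Every combination $X$ of their limits with a unit coefficient vector satisfies $\fa(X)\le1$ and $\fc(X)\ge\sigma$. These limits therefore span a space of dimension $j$, and $\sigma_j\ge\sigma$.
\end{proof}

Let the columns of $Z$ be an orthonormal basis of $\cN(B)$, and define
\[
P=Z(Z^TAZ)^{-1}Z^T,\qquad W=B(I-AP),\qquad N_0=(I+\beta h^{-1}K)^{-1},\qquad T=I-N_0 .
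\]
For $x=P^{1/2}f$ we have $x\in\cN(B)$ and $x^TAx\le\|f\|^2$. Thus Lemma~\ref{lem:conv} gives
\begin{equation}\label{P}
\|\nabla P^{1/2}\|=O(h^{1/2}),\qquad \|P\|\le\tr P\le ch\tr K^{-1}=O(h^{-1}).
\end{equation}

\begin{lemma}\label{lem:solve}
For small $h$, the matrices $\cA$ and $\cQ$ are nonsingular and $W=O(1)$. There is a matrix $\Sigma=h^{-1}K+O(h)$ such that the solution of $\cQ(x;y;z)=(f;g;r)$ is given by
\[
Bx=N(g+\beta Wf),\quad x=Pf+W^TBx,\quad y=N(Wf-\Sigma g),\quad z=D^{-1}(Cx-r),
\]
where $N=(I+\beta\Sigma)^{-1}=N_0+O(h^2)$.
\end{lemma}

\begin{proof}
Since $\bn_j\cdot\bn_{j+1}=1+O(h^2)$, we have $BAB^T=h^{-1}K+O(h)$. For $x\in\cN(B)$,
\begin{align*}
(BAx)_j&=h^{-1}\big[(\bn_{j+1}-\bn_j)\cdot x_{j+1}+(\bn_{j-1}-\bn_j)\cdot x_{j-1}\big]+O(h|x_j|)\\
&=\bn'(jh)\cdot(x_{j+1}-x_{j-1})+O\big(h(|x_{j-1}|+|x_j|+|x_{j+1}|)\big).
\end{align*}
Hence $\|BAx\|\le c\|\nabla x\|$, and $BAP^{1/2}=O(h^{1/2})$ by \eqref{P}. It follows that $W=O(1)$ and that
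\[
\Sigma:=BAB^T-BAPAB^T+\alpha I=h^{-1}K+O(h).
\]
Multiplying the first block equation by $P$ and by $B$ shows that it is equivalent to the pair $x=Pf+W^TBx$ and $\Sigma Bx+y=Wf$. The second block equation is $Bx=g+\beta y$, and the formulas follow. Finally, $\cA$ is nonsingular because $D\succ0$, $B$ has full row rank, and $A+S$ is positive definite on $\cN(B)$.
\end{proof}

The matrix $\cA\cQ^{-1}$ has a trailing identity block \cite[Theorem~2]{MSA}. On fine meshes its other two blocks decouple.

\begin{theorem}\label{th:limit}
Assume {\rm(H)} and {\rm(P)}. Then $\cA\cQ^{-1}=\cM+O(h)$, where
\[
\cM=\begin{pmatrix}I+SP&0&-C^TD^{-1}\\0&N_0&0\\0&0&I\end{pmatrix},\qquad \|SP\|_F+\|C^TD^{-1}\|_F=O(1).
\]
The eigenvalues of $N_0$ are $\nu(j\pi h)+o(1)$, uniformly in $1\le j\le l$, where
\[
\nu(\phi)=\frac{1-\theta}{1-\theta\cos\phi}.
\]
\end{theorem}

\begin{proof}
In the notation of Lemma~\ref{lem:solve},
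\[
\cA(x;y;z)=\big(f+SPf+(SW^T-\alpha B^T)Bx-C^TD^{-1}r;\;Bx;\;r\big),
\]
and $S$, $\alpha$, $\beta$ are $O(h)$. This gives the first claim. Next, $\|SP\|_F\le\|S\|\tr P$ and $\|C^TD^{-1}\|_F^2\le\|S\|\tr D^{-1}$, where $\tr D^{-1}\le ch\tr K^{-1}$. The last claim holds because $K$ has the eigenvalues $2-2\cos j\pi h$, and $1+\tau(2-2\cos\phi)=1/\nu(\phi)$.
\end{proof}

\section{The two-step convergence}\label{sec3}

\begin{theorem}\label{th:ones}
Assume {\rm(H)} and {\rm(P)} with $0<\theta<1$, and let $\bd=\cA\one$. As $h\to0$ we have $\RES_1\asymp h^{3/2}$ and, for each fixed $k\ge2$,
\[
\RES_k\sim\frac{R_k}{\sqrt{3+\hat\alpha^4\hat\beta^2}}\;h^2,\qquad \ERR_k\sim M_k\,h^{1/2}.
\]
The constants $R_k,M_k>0$ depend only on $k$ and $\theta$. In particular,
\begin{equation}\label{RM}
R_2=\frac{\theta^2}{4(1-\theta^2)^{5/4}},\qquad
M_2^2=\frac{\theta^4}{5\pi}\int_0^\pi\frac{(1-\cos\phi)^2\sin^2\phi}{(1-\theta\cos\phi)^4}\,d\phi .
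\end{equation}
The same formulas hold if $C$ is replaced by zero in $\cA$ and $\cQ$.
\end{theorem}

\begin{proof}
Let $\bu^{(0)}$ be the exact solution, and put
\[
\bu^{(i)}=(x^{(i)};y^{(i)};z^{(i)})=(I-\cQ^{-1}\cA)^i\bu^{(0)},\qquad \bd_i=\cA\bu^{(i)} .
\]
The $k$th GMRES residual is the shortest vector $\sum_{i=0}^k\gamma_i\bd_i$ with $\sum\gamma_i=1$. The corresponding error is $\sum\gamma_i\bu^{(i)}$.

\medskip\noindent\textbf{Step 1: the Krylov vectors.}
Put $f^{(i)}=\alpha B^TBx^{(i)}-C^Tz^{(i)}$. Then $\cQ\bu^{(i+1)}=(\cQ-\cA)\bu^{(i)}=(f^{(i)};-\beta y^{(i)};0)$, and therefore
\begin{equation}\label{di}
\bd_{i+1}=\big(f^{(i)}-f^{(i+1)};\;\beta(y^{(i+1)}-y^{(i)});\;0\big).
\end{equation}
Lemma~\ref{lem:solve} gives
\begin{equation}\label{rec}
\begin{aligned}
x^{(i+1)}&=Pf^{(i)}+O\big(h\|y^{(i)}\|+h\|f^{(i)}\|\big),& z^{(i+1)}&=D^{-1}Cx^{(i+1)},\\
y^{(i+1)}&=Ty^{(i)}+O\big(h^2\|y^{(i)}\|+\|f^{(i)}\|\big),& f^{(i+1)}&=(\alpha B^TB-S)x^{(i+1)} .
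\end{aligned}
\end{equation}

Now let $\bu^{(0)}=\one$. The difference $\nabla\one$ vanishes except on the two end cells, where $w=O(h)$. Hence
\[
|\one^TCx|\le ch(|x_1|+|x_l|)\le ch\|\nabla x\| .
\]
Thus $C^T\one=O(h)$, and $PC^T\one=O(h)$ by \eqref{P}. Since $PB^T=0$, we obtain $f^{(0)}=O(h^{1/2})$ and $Pf^{(0)}=O(h)$. Furthermore $K\one=e_1+e_l$, so that
\[
T\one=\beta h^{-1}N_0(e_1+e_l)=O(1).
\]
Recall that $D^{-1}C=O(1)$ by Theorem~\ref{th:limit}. Induction in \eqref{rec} now yields, for $i\ge1$,
\begin{equation}\label{ui}
\bu^{(i)}=(0;T^i\one;0)+O(h^{1/2}),\qquad f^{(i)}=O(h^{3/2}).
\end{equation}
From the definition of $\cA$ and from \eqref{di},
\begin{equation}\label{three}
\begin{aligned}
\bd_0&=h^{-1}\mathbf b+O(h^{-1/2}),\\
\bd_1&=(\alpha B^TB\one;\,-\beta\one;\,0)+O(h),\\
\bd_i&=-\beta\,(0;\,N_0T^{i-1}\one;\,0)+O(h^{3/2}),\qquad i\ge2 .
\end{aligned}
\end{equation}
Here $\mathbf b$ is supported at the nodes $1$ and $l$. At each of them it has the entries $(1,1,1)$ in the first block, $0$ in the second and $-\hat\alpha^2\hat\beta$ in the third. In particular $\|\bd_0\|^2\sim2(3+\hat\alpha^4\hat\beta^2)h^{-2}$ and $\|\bd_1\|\asymp h^{1/2}$.

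\medskip\noindent\textbf{Step 2: the least squares problem.}
Expansion in the eigenvectors $(\sqrt{2h}\sin ij\pi h)_i$ of $K$ shows that, for every polynomial $p$,
\begin{equation}\label{semi}
\|p(N_0)(e_1+e_l)\|^2\to\frac4\pi\int_0^\pi p(\nu)^2\sin^2\phi\,d\phi .
\end{equation}
Consequently $h^{-2}\|\sum_{i\ge2}\gamma_i\bd_i\|^2$ tends to the quadratic form
\[
\Omega(\gamma_2,\dots,\gamma_k)=\frac{4\tau^4}{\pi}\int_0^\pi\nu^4\Big(\sum_{i=2}^k\gamma_i(1-\nu)^{i-2}\Big)^2\sin^2\phi\,d\phi ,
\]
which is positive definite because $\theta>0$.

The three types of vectors in \eqref{three} are asymptotically orthogonal. First, $\mathbf b^T\bd_1=O(h)$, and $\mathbf b^T\bd_i=O(h^{3/2})$ for $i\ge2$. Second, $\bd_1^T\bd_i=O(h^2)$ for $i\ge2$, because $0\le\one^TN_0T^{i-1}\one\le\beta h^{-1}\one^TK\one=O(1)$. Hence, uniformly in the coefficients,
\[
\Big\|\sum_{i=0}^k\gamma_i\bd_i\Big\|^2=(1+o(1))\Big[\gamma_0^2\|\bd_0\|^2+\gamma_1^2\|\bd_1\|^2+h^2\Omega(\gamma_2,\dots,\gamma_k)\Big].
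\]

For $k=1$ the minimum is asymptotic to $\|\bd_1\|^2$, and so $\RES_1\asymp h^{3/2}$. For $k\ge2$ the minimum is $O(h^2)$, which forces $\gamma_0=O(h^2)$ and $\gamma_1=O(h^{1/2})$. Therefore $(\gamma_2,\dots,\gamma_k)$ tends to the minimizer $\gamma^*$ of $\Omega$ under the constraint $\sum_{i\ge2}\gamma_i=1$. This proves the residual formula with $R_k^2=\Omega(\gamma^*)/2$.

By \eqref{ui}, the error is $(0;\sum_{i\ge2}\gamma_i^*T^i\one;0)+o(1)$. Since $\|\bu^{(0)}\|^2\sim5/h$, Eq.~\eqref{semi} gives
\[
M_k^2=\frac{4\tau^2}{5\pi}\int_0^\pi\nu^2\Big(\sum_{i=2}^k\gamma_i^*(1-\nu)^{i-1}\Big)^2\sin^2\phi\,d\phi>0 .
\]
For $k=2$ we have $\gamma_2^*=1$. We substitute $\tau\nu=\theta/(2-2\theta\cos\phi)$, and evaluate the integral in $R_2$ by differentiating
\[
\frac2\pi\int_0^\pi\frac{\sin^2\phi\,d\phi}{a-\theta\cos\phi}=\frac{2}{\theta^2}\big(a-\sqrt{a^2-\theta^2}\big)
\]
three times at $a=1$. This gives \eqref{RM}. The proof used only upper bounds on quantities involving $C$, so it also applies when $C=0$.
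\end{proof}

The next theorem shows that the order $h^2$ depends on the potential being constant.

\begin{theorem}\label{th:pert}
Assume {\rm(H)} and {\rm(P)} with $0<\theta<1$. Let $\eta\in C^1[0,1]$ vanish at both ends and satisfy $Ew(1-w^2)\eta'\not\equiv0$, and let $\eta_h$ be its vector of nodal values. If the exact solution is $(\one;\one;\one+\eta_h)$, then $\RES_2\asymp h^{3/2}$.
\end{theorem}

\begin{proof}
The vector $b=C^T\eta_h$ has entries $O(h)$, so $v=Pb$ is $O(h^{-1/2})$. The formula for $\bd_0$ in \eqref{three} is unchanged. From \eqref{rec} we get $y^{(1)},y^{(2)}=O(1)$ and
\[
f^{(1)}=Sv+O(h^{3/2}),\qquad f^{(2)}=-SPSv+O(h^{3/2}).
\]
Thus
\[
\bd_1=(\alpha B^TB\one-b-Sv;\,-\beta\one;\,0)+O(h),\qquad \bd_2=\big((I+SP)Sv;\,0;\,0\big)+O(h).
\]
Both vectors are $O(h^{1/2})$, which proves the upper bound.

Choose $\chi\in C_c^\infty(0,1)$ with $\int Ew(1-w^2)\eta'\chi\ne0$. Let $x$ consist of the nodal values of the tangent field $\chi\,((0,0,1)-w\bn)$. Then $b^TPb\ge(b^Tx)^2/x^TAx\ge c$. Since $\eta_h^TD\eta_h=O(1)$ and $\eta_h^TCv=b^TPb$,
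\[
v^T(I+SP)Sv\ge v^TSv\ge\frac{(\eta_h^TCv)^2}{\eta_h^TD\eta_h}\ge c .
\]
Hence $\|\bd_2\|\asymp h^{1/2}$. Comparing the second blocks of $\bd_1$ and $\bd_2$, we obtain $\|\gamma_1\bd_1+\gamma_2\bd_2\|\ge ch^{1/2}(|\gamma_1|+|\gamma_2|)$.

For any $x$, the entries of $Sx$ at the two end nodes are at most $ch\|\nabla D^{-1}Cx\|\le ch^2\|x\|$ in modulus. Therefore $\mathbf b^T\bd_1$ and $\mathbf b^T\bd_2$ are $O(h)$, and $\bd_0$ is asymptotically orthogonal to $\bd_1$ and $\bd_2$. It follows that $\|\sum_{i\le2}\gamma_i\bd_i\|\ge ch^{1/2}$ whenever $\sum\gamma_i=1$. Division by $\|\bd_0\|\asymp h^{-1}$ completes the proof.
\end{proof}

\begin{remark}\rm
Two effects combine in Theorem~\ref{th:ones}. The test solution violates the homogeneous boundary conditions, so $\|\bd\|$ is dominated by eight entries of order $1/h$. The first step removes them and gains the factor $h^{3/2}$. The constant potential then leaves the electric coupling almost unexcited, and the second step gains a further factor of order $h^{1/2}$.
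\end{remark}

\section{Convergence for general right-hand sides}\label{sec4}

For generic data, refining the mesh does not make the residual small. Define
\[
q=\frac{\theta}{1+\sqrt{1-\theta^2}},\qquad I_\theta=\Big[\frac{1-\theta}{1+\theta},\,1\Big],\qquad
\Lambda_\theta=I_\theta\cup\{1+\sigma_j:j\ge1\}.
\]
For a compact set $\Lambda\subset(0,\infty)$, let $\Delta_k(\Lambda)=\min_{p\in\mathbb P_k}\max_\Lambda|p|$. The interval $I_\theta$ is the range of $\nu$, and Chebyshev polynomials give $\Delta_k(I_\theta)=2q^k/(1+q^{2k})$.

\begin{theorem}\label{th:random}
Assume {\rm(H)} and {\rm(P)} with $0<\theta<1$, and let $\bd$ have independent standard normal entries. For each fixed $k$, $\RES_k$ converges in probability, as $h\to0$, to a number $r_k(\theta)$ with
\[
q^k/\sqrt5\le r_k(\theta)\le2q^k .
\]
\end{theorem}

\begin{proof}
By Theorem~\ref{th:limit}, the matrix $(\cA\cQ^{-1})^i$ differs from $\diag(I,N_0^i,I)$ by a matrix of bounded Frobenius norm. This difference maps $\bd$ to a vector of bounded mean square, whereas $\|\bd\|^2/5l\to1$. By Chebyshev's inequality, the quadratic form $\|p(\cA\cQ^{-1})\bd\|^2/\|\bd\|^2$ on polynomials of degree at most $k$ converges in probability to
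\[
\frac45\,p(1)^2+\frac1{5\pi}\int_0^\pi p(\nu)^2\,d\phi .
\]
This form is positive definite, so the minima over $\mathbb P_k$ also converge. The limit $r_k^2$ is at most $\Delta_k(I_\theta)^2$.

For $p\in\mathbb P_k$ we can write $p(\nu)=(-\theta)^k(1-\theta\cos\phi)^{-k}\tilde p(\cos\phi)$, where $\tilde p$ is monic of degree $k$. By Jensen's formula, the geometric mean of $|\tilde p(\cos\phi)|$ on $[0,\pi]$ is at least $2^{-k}$, and that of $1-\theta\cos\phi$ equals $(1+\sqrt{1-\theta^2})/2$. So the geometric mean of $|p(\nu)|$, and hence its root mean square, is at least $q^k$.
\end{proof}

We turn to the worst case. Let $\underline\rho_k$ and $\overline\rho_k$ be the lower and upper limits of $\max_{\bd\ne0}\RES_k$ as $h\to0$. We use the following consequence of the alternation theorem (see Greenbaum \cite{Greenbaum}). If $\Lambda$ has more than $k$ points, then
\begin{equation}\label{alt}
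\Delta_k(\Lambda)=\sup\Big(\sum_{i=0}^k|\ell_i(0)|\Big)^{-1}.
\end{equation}
The supremum is over all sets of $k+1$ distinct points of $\Lambda$, and the $\ell_i$ are their Lagrange polynomials.

\begin{theorem}\label{th:worst}
Assume {\rm(H)} and {\rm(P)}. There are constants $c_1,c_2>0$, independent of $k\ge2$, such that
\[
c_1\Delta_{k+1}(\Lambda_\theta)\le\underline\rho_k\le\overline\rho_k\le c_2\Delta_{k-2}(\Lambda_\theta).
\]
If $0<\theta<1$, then $\underline\rho_k^{1/k}$ and $\overline\rho_k^{1/k}$ both tend to $q$ as $k\to\infty$.
\end{theorem}

\begin{proof}
Let $H=P^{1/2}SP^{1/2}$. Its nonzero eigenvalues are the nonzero $\sigma_j^h$.

\medskip\noindent\textbf{Upper bound.}
Take $p(\mu)=(1-\mu)^2p_1(\mu)$, where $p_1\in\mathbb P_{k-2}$ is optimal for $\Lambda_\theta$. One factor $I-\cM$ is bounded and maps into the vectors with zero third block. On those vectors, the remaining factor $(I-\cM)p_1(\cM)$ acts as
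\[
\diag\big(-SP^{1/2}p_1(I+H)P^{1/2},\;Tp_1(N_0)\big).
\]
We have $\|S\|\|P\|=O(1)$. By Lemma~\ref{lem:conv}, Theorem~\ref{th:limit} and $\sigma_j\to0$, the spectra of the symmetric matrices $I+H$ and $N_0$ lie within $o(1)$ of $\Lambda_\theta$. The upper bound follows.

\medskip\noindent\textbf{Lower bound.}
We may assume that $\Lambda_\theta$ has at least $k+2$ points. Fix distinct points $\mu_0,\dots,\mu_{k+1}\in\Lambda_\theta$, and put $\omega_i=|\ell_i(0)|/\sum_j|\ell_j(0)|>0$. For $p\in\mathbb P_k$, Lagrange interpolation of $(1-\mu)p(\mu)$ at $\mu=0$ and the Cauchy--Schwarz inequality give
\[
\Gamma(p):=\sum_i\omega_i(1-\mu_i)^2p(\mu_i)^2\ge\Big(\sum_i|\ell_i(0)|\Big)^{-2}.
\]
At least $k+1$ of the points differ from $1$, so $\Gamma$ is positive definite on polynomials of degree at most $k$.

Choose unit eigenvectors $v_i$ with eigenvalues $\mu_i^h\to\mu_i$, of $I+H$ if $\mu_i>1$ and of $N_0$ if $\mu_i\le1$. Let $\bd=(f;g;0)$, where
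\[
f=h^{-1/2}SP^{1/2}\sum_{\mu_i>1}\Big(\frac{\omega_i}{\mu_i^h-1}\Big)^{1/2}v_i,\qquad g=\sum_{\mu_i\le1}\omega_i^{1/2}v_i .
\]
Then $\|f\|^2\le\|S\|/h$ and $\|g\|\le1$. From $P^{1/2}p(I+SP)=p(I+H)P^{1/2}$ we get
\[
\|p(\cM)\bd\|^2\ge\frac1{h\|P\|}\sum_{\mu_i>1}\omega_i(\mu_i^h-1)p(\mu_i^h)^2+\sum_{\mu_i\le1}\omega_ip(\mu_i^h)^2\ge(c-o(1))\Gamma(p),
\]
where $c$ depends neither on $k$ nor on the points. Since $\Gamma$ is positive definite, replacing $\cM$ by $\cA\cQ^{-1}$ changes $p(\cM)\bd$ by $O(h)\Gamma(p)^{1/2}$, uniformly in $p$. Now let $h\to0$ and apply \eqref{alt}.

\medskip\noindent\textbf{The rate.}
Clearly $\Delta_k(\Lambda_\theta)\ge\Delta_k(I_\theta)\ge q^k$. Given $\eta>0$, place a root at each of the finitely many points of $\Lambda_\theta$ above $1+\eta$, and use the remaining degree for the Chebyshev polynomial of $[\min I_\theta,1+\eta]$. Letting $k\to\infty$ and then $\eta\to0$ gives $\limsup\Delta_k(\Lambda_\theta)^{1/k}\le q$.
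\end{proof}

\section{Spectral analysis at an on-state}\label{sec5}

When $\theta=0$, that is, when $\beta=o(h)$, the interval $I_\theta$ collapses to a point. The rate is then set by the numbers $\sigma_j$. We determine it at the equilibria that occur above the Fr\'eedericksz threshold \cite{Stewart}.

An \emph{on-state} is a smooth solution of
\begin{equation}\label{EL}
-\bn''+\lambda\bn=\hat\alpha^2E^2(0,0,w),\qquad(\epsilon E)'=0,\qquad U(0)=0,\quad U(1)=1,
\end{equation}
of the form $\bn=(\cos\vartheta\cos\varphi,\cos\vartheta\sin\varphi,\sin\vartheta)$. The tilt satisfies $\vartheta(0)=\vartheta(1)=0$ and $0<\vartheta<\pi/2$ on $(0,1)$. The twist satisfies $\varphi(0)=0$ and $\varphi(1)=\Phi\in[0,\pi)$. The usual twisted cell has $\Phi=\pi/2$. Define
\begin{equation}\label{L}
m=\frac{2\hat\alpha E\sin\vartheta\cos\vartheta}{\sqrt\epsilon},\qquad L=\int_0^1m\,dt,\qquad w_*=\max w .
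\end{equation}

\begin{lemma}\label{lem:on}
Every on-state satisfies {\rm(H)}. The functions $m$ and $\epsilon$ are analytic and symmetric about $t=1/2$. About $t=0$, $m$ is odd and $\epsilon$ is even. Moreover $m>0$ on $(0,1)$, $m'(0)>0$, and
\[
L\le4\arsinh\big(w_*\hat\beta^{-1/2}\big),
\]
with equality if $\Phi=0$.
\end{lemma}

\begin{proof}
By \eqref{EL}, the quantities $D_0=\epsilon E>0$ and $J=\varphi'\cos^2\vartheta\ge0$ are constant, and
\[
\vartheta''=-\sin\vartheta\cos\vartheta\,\big(J^2\cos^{-4}\vartheta+\hat\alpha^2D_0^2\epsilon^{-2}\big).
\]
This equation is autonomous, analytic and odd in $\vartheta$. So $\vartheta$ is strictly concave, symmetric about its maximum point, and odd about $t=0$. This gives the stated properties of $m$ and $\epsilon$.

The function $\cos\vartheta\cos(\varphi-\Phi/2)$ is positive on $[0,1]$. It is a linear combination of $u$ and $v$, so it is annihilated by $-d^2/dt^2+\lambda$. This operator is therefore positive definite on $H_0^1$. Likewise, $w>0$ is the Dirichlet ground state of $-d^2/dt^2+\lambda-\hat\alpha^2E^2$, with eigenvalue zero. Thus $\fa\ge0$ on $(H_0^1)^3$, with equality only for multiples of $(0,0,w)$. That field is not tangent, which proves (H).

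Let $\vartheta_*$ and $\epsilon_*$ be the values at $t=1/2$. Integrating the equation for $\vartheta$ once, we find
\[
(\vartheta')^2=J^2(\sec^2\vartheta_*-\sec^2\vartheta)+\hat\alpha^2D_0^2\,\frac{w_*^2-w^2}{\epsilon\,\epsilon_*}.
\]
We drop the first term, which vanishes if $\Phi=0$, and substitute $r^2=w_*^2-w^2$. This gives
\[
L\le4\sqrt{\epsilon_*}\int_0^{w_*}\frac{w\,dw}{\epsilon\sqrt{w_*^2-w^2}}
=4\sqrt{\epsilon_*}\int_0^{w_*}\frac{dr}{\epsilon_*-r^2}=4\arsinh\big(w_*\hat\beta^{-1/2}\big).\qedhere
\]
\end{proof}

A counting law for the $\sigma_j$ is not enough for a lower bound, because GMRES treats equal eigenvalues as one. We must also show that they are separated. The minimization over $\kappa$ in $\fc$, which reflects the fixed voltage, moves the even modes by a fixed fraction of their spacing. The next theorem computes this shift.

\begin{theorem}\label{th:eig}
At an on-state all $\sigma_j$ are positive. Apart from finitely many, they are simple, and the numbers $\sigma_j^{-1/2}$ form the two sequences
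\[
\frac\pi L\Big(2n-\frac14\Big)+o(1)\qquad\text{and}\qquad\frac\pi L\Big(2n-\frac34\Big)+o(1),\qquad n\to\infty .
\]
\end{theorem}

\begin{proof}
We use the classical Liouville and Langer transformations \cite{Olver}. The inner product of $L^2(0,1)$ is written $\langle\cdot,\cdot\rangle$.

\medskip\noindent\textbf{Step 1: a scalar problem.}
Write $X=\psi\,\partial_\vartheta\bn+\chi\,(-\sin\varphi,\cos\varphi,0)$ with $\psi,\chi\in H_0^1$. Then $\fc=\|\Pi(m\psi)\|_{L^2}^2$, where $\Pi$ is the orthogonal projector onto the complement of $\epsilon^{-1/2}$. Also
\[
\fa=\langle\psi',\psi'\rangle+\langle V_1\psi,\psi\rangle+2\langle\mathcal B\psi,\chi\rangle+\langle\mathcal H\chi,\chi\rangle .
\]
Here $V_1$ is a smooth function, $\mathcal B$ is a first-order operator with smooth coefficients, and $\mathcal H$ is a regular Dirichlet Sturm--Liouville operator, positive definite by (H). Minimizing over $\chi$ leaves
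\[
\tilde\fa(\psi)=\langle\psi',\psi'\rangle+\langle V\psi,\psi\rangle,\qquad V=V_1-\mathcal B^*\mathcal H^{-1}\mathcal B .
\]
The operator $V$ is symmetric and bounded on $L^2$, and it is bounded from $H_0^1$ to $H^1$. The norm $\tilde\fa^{1/2}$ is equivalent to the $H^1$ norm. The positive $\sigma_j$ are the positive eigenvalues of $\fc$ relative to $\tilde\fa$.

\medskip\noindent\textbf{Step 2: an upper bound on the count.}
By the min--max principle and Sturm's theorem, $\#\{j:\sigma_j\ge s^{-2}\}$ is at most the number of zeros in $(0,1]$ of a nontrivial solution of
\[
\psi''+(s^2m^2+\|V\|)\psi=0,\qquad\psi(0)=0 .
\]
Within $s^{-1/2}$ of either end the coefficient is $O(s)$, so there are $O(1)$ zeros there. On $[s^{-1/2},1/2]$ put $\varrho=s\int_0^tm\asymp st^2$ and $y=m^{1/2}\psi$. The equation becomes $y_{\varrho\varrho}+(1+O(\varrho^{-2}))y=0$. The Pr\"ufer angle therefore increases by $sL/2+O(1)$. The other half of the interval is symmetric. Hence
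\begin{equation}\label{count}
\#\{j:\sigma_j\ge s^{-2}\}\le Ls/\pi+O(1).
\end{equation}

\medskip\noindent\textbf{Step 3: the solution near a plate.}
Let
\[
Y(\varrho)=\int_0^1(1-\xi^2)^{-1/4}e^{\ii\varrho\xi}\,d\xi,\qquad\Psi(r)=rY(r^2/2),\qquad F(r)=r\Psi(r)-2\ii .
\]
The function $Y$ is Poisson's integral for the Bessel and Struve functions of order $1/4$. Integration by parts gives $2\varrho(Y''+Y)+3Y'=2\ii$, that is, $\Psi''=-rF$. As $\varrho\to\infty$, the contribution of the endpoint $\xi=1$ gives
\[
Y=c_0\varrho^{-3/4}e^{\ii(\varrho-3\pi/8)}+O(\varrho^{-1}),\qquad Y'=\ii c_0\varrho^{-3/4}e^{\ii(\varrho-3\pi/8)}+O(\varrho^{-1}),
\]
with $c_0>0$. Therefore
\begin{equation}\label{Psi}
\Psi(r)=c\,r^{-1/2}\big(e^{\ii(r^2/2-3\pi/8)}+o(1)\big),\qquad
\Psi'(r)=c\,r^{1/2}\big(\ii e^{\ii(r^2/2-3\pi/8)}+o(1)\big).
\end{equation}
Moreover, $F=-3Y'(r^2/2)-r^2Y''(r^2/2)$ has the primitive
\[
F_1(R)=\int_0^RF\,dr=-RY'(R^2/2)-2\ii\int_0^1\frac{\xi^{1/2}}{(1-\xi^2)^{1/4}}\int_0^{R\sqrt\xi}e^{\ii r^2/2}\,dr\,d\xi .
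\]
By Fresnel's integral, $F_1$ is bounded and $F_1(\infty)$ is a positive multiple of $e^{-\ii\pi/4}$.

\medskip\noindent\textbf{Step 4: approximate eigenfunctions.}
On $[0,1/2]$ put $\zeta=(2\int_0^tm)^{1/2}$. By Lemma~\ref{lem:on}, $\zeta$ is analytic and odd about $0$, with $\zeta'>0$, $\zeta\zeta'=m$ and $\zeta(1/2)^2=L$. Let $g$ be the multiple of $\epsilon^{-1/2}$ with $g(0)=\zeta'(0)^{1/2}$. For large $s$ and a phase $\delta$, define
\begin{align*}
\psi_0&=(\zeta')^{-1/2}\re\big[e^{\ii\delta}\Psi(\sqrt s\,\zeta)\big],&
f&=s^{-1/2}(\zeta')^{1/2}\re\big[e^{\ii\delta}F(\sqrt s\,\zeta)\big],\\
\psi_1&=\kappa\,\big(g-(\zeta')^{1/2}\big)/m,&\kappa&=s^{-1/2}\re(2\ii e^{\ii\delta}).
\end{align*}
Since $g-(\zeta')^{1/2}$ is even and vanishes at $0$, the function $\psi_1$ is smooth and vanishes at $0$. With $\psi=\psi_0+\psi_1$ and $V_0=(\zeta')^{1/2}((\zeta')^{-1/2})''$, a direct computation gives
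\begin{equation}\label{quasi}
-\psi_0''+V_0\psi_0=s^2mf,\qquad m\psi=f+\kappa g .
\end{equation}
We extend these functions to $[0,1]$ in two ways. In both, $V_0$ is extended evenly about $1/2$.

\smallskip\noindent\emph{Case 1: odd extension.} Take $\delta=0$, so that $\kappa=0$, and choose $s$ with $\psi_0(1/2)=0$. By \eqref{Psi}, this condition reads $\cos(sL/2-3\pi/8)+o(1)=0$. By continuity it has solutions with $sL=\pi(2n-\frac14)+o(1)$.

\smallskip\noindent\emph{Case 2: even extension.} With $G=g(\zeta')^{-1/2}$, integration by parts gives
\[
s\int_0^{1/2}gf\,dt=\re\Big[e^{\ii\delta}\Big(G(\tfrac12)F_1(\sqrt{sL})-\int_0^{1/2}G'F_1(\sqrt s\,\zeta)\,dt\Big)\Big].
\]
The inner bracket tends to $G(0)F_1(\infty)=F_1(\infty)$. So there is a continuous choice $\delta(s)\to-\pi/4$ for which the left side vanishes. Now choose $s$ with $\psi_0'(1/2)=0$. By \eqref{Psi}, this reads $\sin(sL/2-5\pi/8)+o(1)=0$. It has solutions with $sL=\pi(2n-\frac34)+o(1)$.

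\smallskip
In both cases $\psi\in H_0^1$, $\psi_0\in C^1$ and $\langle f,g\rangle=0$. Hence $\Pi(m\psi)=f$. By \eqref{quasi}, the associated bilinear forms satisfy
\begin{equation}\label{defect}
\tilde\fa(\psi,v)-s^2\fc(\psi,v)=\langle\psi_0,(V-V_0)v\rangle+\tilde\fa(\psi_1,v),\qquad v\in H_0^1 .
\end{equation}
The last term is $O(s^{-1/2})\|v\|_{H^1}$. By \eqref{Psi}, the function $s^{1/4}\psi_0$ is dominated by $c(t(1-t))^{-1/2}$, and it tends weakly to zero in $L^1$ by the Riemann--Lebesgue lemma. The operator $V-V_0$ maps the unit ball of $H_0^1$ into a bounded subset of $H^1$, which is precompact in $C[0,1]$. So the right side of \eqref{defect} is $o(s^{-1/4})\|v\|_{H^1}$, uniformly in $v$.

On the other hand, $\|\psi\|_{H^1}\asymp s^{3/4}$ by \eqref{Psi}. The spectral theorem now provides an eigenvalue $\sigma$ with $|1-s^2\sigma|=o(1/s)$, that is, $\sigma^{-1/2}=s+o(1)$. We have found $Ls/\pi-O(1)$ distinct eigenvalues above $s^{-2}$. By \eqref{count} there are only finitely many others, counted with multiplicity.
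\end{proof}

It remains to solve the approximation problem on such a set. The polynomials used in Step~1 below are those of Lambert's continued fraction for the tangent.

\begin{lemma}\label{lem:cheb}
Let $0<s_1<s_2<\cdots$ satisfy $s_j=\pi j/L+O(1)$ and $\inf_j(s_{j+1}-s_j)>0$. Then the set $\Lambda=\{1\}\cup\{1+s_j^{-2}:j\ge1\}$ satisfies
\[
\Delta_k(\Lambda)=k^{O(1)}\frac{(L/4)^{2k}}{(k!)^2}.
\]
\end{lemma}

\begin{proof}
Let $m_k$ be the minimum of $\sup_j|p(s_j^{-2})|$ over monic polynomials $p$ of degree $k$. The alternation theorem gives
\[
m_k=\sup_{|\mathcal J|=k+1}\Big(\sum_{j\in\mathcal J}\omega_j\Big)^{-1},\qquad
\omega_j=\prod_{i\in\mathcal J\setminus\{j\}}\frac1{|s_i^{-2}-s_j^{-2}|}=s_j^{2k}\prod_{i\in\mathcal J\setminus\{j\}}\frac{s_i^2}{|s_i^2-s_j^2|},
\]
where $\mathcal J$ ranges over sets of indices. Since $\prod_i(1+s_i^{-2})<\infty$, comparison with \eqref{alt} gives $\Delta_k(\Lambda)\asymp m_k$. Both $m_k$ and the claimed value scale like $L^{2k}$, so we may take $L=1$.

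\medskip\noindent\textbf{Step 1: the case $s_j=\pi j$.}
The numbers $s_j^{-2}$ are the eigenvalues of the inverse $\mathcal G$ of $-d^2/dt^2$ on $(0,1)$ with Dirichlet conditions. We have
\[
\mathcal Gt^{2i+1}=\frac{t-t^{2i+3}}{(2i+2)(2i+3)} .
\]
As $p$ ranges over the monic polynomials of degree $k$, the function $p(\mathcal G)t$ therefore ranges over the odd polynomials with leading term $(-1)^kt^{2k+1}/(2k+1)!$. The one of least $L^2$ norm is a multiple of the Legendre polynomial of degree $2k+1$. Parseval's identity gives
\[
\min_p\sum_{j\ge1}2s_j^{-2}\,p(s_j^{-2})^2=\Theta_k^2,\qquad
\Theta_k=\frac1{\sqrt{4k+3}\;(4k+1)!!}=\frac{k^{O(1)}}{16^k(k!)^2}.
\]
Since $\sum2s_j^{-2}=1/3$, we have $m_k\ge\Theta_k$. Multiplying the minimizer $p(\sigma)$ by $\sigma$ gives $m_{k+1}\le\Theta_k$. This proves the lemma in this case.

\medskip\noindent\textbf{Step 2: the general case.}
Fix $\mathcal J$, and let $\omega_j^0$ be the weights of the sequence $\pi j$. By the hypotheses,
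\[
\log\frac{s_i}{\pi i}=O\Big(\frac1i\Big),\qquad\log\frac{s_i\pm s_j}{\pi(i\pm j)}=O\Big(\frac1{|i\pm j|}\Big),\quad i\ne j .
\]
Summed over $k$ distinct indices $i$, these terms are $O(\log k)$. Hence, uniformly in $\mathcal J$ and $j$,
\begin{equation}\label{ratio}
\omega_j/\omega_j^0=k^{O(1)}\big(s_j/(\pi j)\big)^{2k}.
\end{equation}
For any fixed $\eta\in(0,1)$, the right side is $k^{O(1)}$ when $j\ge\eta k$.

For $j<\eta k$ we use
\[
\prod_{i\in\mathcal J\setminus\{j\}}\frac{i^2}{|i^2-j^2|}\le\prod_{i<j}\frac j{j-i}\;\prod_{i>j}\frac{i^2}{i^2-j^2}\le e^j\binom{2j}{j}.
\]
Together with \eqref{ratio}, this bounds $\omega_j$ and $\omega_j^0$ by $(c_3\eta k)^{2k}$, where $c_3$ is independent of $\eta$ and $\mathcal J$. On the other hand, the monic polynomial with roots $s_1^{-2},\dots,s_k^{-2}$ shows that
\[
\sum_{j\in\mathcal J}\omega_j\ge\frac1{m_k}\ge\prod_{i\le k}s_i^2\ge(c_4k)^{2k},
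\]
and similarly for $\omega^0_j$. Take $\eta<c_4/c_3$. For large $k$, the indices $j<\eta k$ then contribute less than half of either sum. The ratio of the two sums is thus $k^{O(1)}$, uniformly in $\mathcal J$, and Step~1 completes the proof.
\end{proof}

\begin{theorem}\label{th:fact}
At an on-state, assume {\rm(P)} with $\theta=0$, and let $L$ be given by \eqref{L}. Then both $\underline\rho_k$ and $\overline\rho_k$ are of the form
\[
k^{O(1)}\,\frac{(L/4)^{2k}}{(k!)^2},
\]
where the implied constants may depend on the state. At every voltage,
\[
L/4\le\arsinh(w_*\hat\beta^{-1/2})<\arsinh(\hat\beta^{-1/2}),
\]
and the first inequality is an equality for an untwisted cell. The lower bound for $\underline\rho_k$ holds for every $\theta\in[0,1)$.
\end{theorem}

\begin{proof}
By Theorem~\ref{th:eig}, the distinct values of $\sigma_j^{-1/2}$ satisfy the hypotheses of Lemma~\ref{lem:cheb}. Apply that lemma in Theorem~\ref{th:worst}. Shifting $k$ by one or two changes the result only by a factor $k^{O(1)}$. The bound on $L$ is Lemma~\ref{lem:on}, and the last claim follows from $\Lambda_0\subset\Lambda_\theta$.
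\end{proof}

\begin{remark}\rm
The usual superlinear estimate places the roots of the residual polynomial at the $k$ outermost eigenvalues \cite{Winther}. It leads to the product $\sigma_1\cdots\sigma_k$, which by Theorem~\ref{th:eig} equals $k^{O(1)}(L/\pi)^{2k}/(k!)^2$. On average, GMRES thus gains a further factor $\pi^2/16$ per step, and in the worst case it gains no more.
\end{remark}

\section{Comparison with numerical experiments}\label{sec6}

We report no new computations. The constants in Theorem~\ref{th:ones} do not depend on the state, so they can be compared with the published results without access to the test matrices and without any fitted parameter.

\begin{example}\rm (All-ones solution)
Example~1 of \cite{MSA} has $\hat\alpha\approx1.3605$ and $\hat\beta=0.5$. For $\theta=0.1$, Eq.~\eqref{RM} gives $\RES_2\sim1.289\times10^{-3}h^2$ and $\ERR_2\sim3.291\times10^{-3}h^{1/2}$. For $\theta=0.01$ it gives $\ERR_2\sim3.508\times10^{-5}h^{1/2}$. Table~\ref{tab} sets these leading terms beside the values in \cite[Table~2]{MSA}.
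\end{example}

\begin{table}[htbp]
\centering
\caption{Values published in \cite{MSA} and the leading terms of Theorem~\ref{th:ones}, for $h=2^{-12},\dots,2^{-19}$.}
\label{tab}
\begin{tabular}{rcccccc}
\toprule
&\multicolumn{2}{c}{$\RES_2$, $\theta=0.1$}&\multicolumn{2}{c}{$\ERR_2$, $\theta=0.1$}&\multicolumn{2}{c}{$\ERR_2$, $\theta=0.01$}\\
\cmidrule(lr){2-3}\cmidrule(lr){4-5}\cmidrule(lr){6-7}
Size&published&theory&published&theory&published&theory\\
\midrule
20475&8.1e-11&7.7e-11&5.1e-05&5.14e-05&5.5e-07&5.48e-07\\
40955&2.0e-11&1.9e-11&3.6e-05&3.64e-05&3.9e-07&3.88e-07\\
81915&4.9e-12&4.8e-12&2.6e-05&2.57e-05&2.8e-07&2.74e-07\\
163835&1.2e-12&1.2e-12&1.8e-05&1.82e-05&1.9e-07&1.94e-07\\
327675&3.1e-13&3.0e-13&1.3e-05&1.29e-05&1.4e-07&1.37e-07\\
655355&1.1e-13&7.5e-14&9.1e-06&9.09e-06&1.0e-07&9.69e-08\\
1310715&1.1e-13&1.9e-14&6.4e-06&6.43e-06&1.5e-07&6.85e-08\\
2621435&1.5e-13&4.7e-15&4.6e-06&4.55e-06&5.3e-07&4.84e-08\\
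\bottomrule
\end{tabular}
\end{table}

For $\theta=0.1$ the errors agree to within two percent on all eight meshes. The other two columns agree until the published values stop decreasing, as one would expect from rounding errors. The remainder in Theorem~\ref{th:ones} is not claimed to be small uniformly in $\theta$. Indeed, for $\theta=0.01$ the published residuals on the first three meshes are two to three times the leading term, and for $\theta\le10^{-3}$ they lie well above it.

\begin{example}\rm (Gaussian right-hand side)
With the tolerance $10^{-10}$, the counts in \cite[Table~2]{MSA} for $\theta=10^{-1},10^{-2},10^{-4}$ are $2,2,2$. For these values of $\theta$, the inequalities
\[
2q^k<10^{-10}<q^{k-1}/\sqrt5
\]
hold with $k=8,5,3$, respectively. By Theorem~\ref{th:random}, the counts for a Gaussian right-hand side in exact arithmetic are therefore exactly $8,5,3$, with probability tending to one as $h\to0$.
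\end{example}

\section{Conclusion}\label{sec7}

We have determined the fine-mesh behavior of GMRES with the BPT preconditioner under the hypotheses (H) and (P). The two-step convergence is a property of the all-ones test solution. To leading order, the second residual comes from a boundary layer in the Lagrange multiplier and carries no information about the block that the preconditioner omits. Comparisons of preconditioners on this model should therefore include other right-hand sides.

The preconditioner remains effective for such data. For $\theta>0$ its asymptotic factor is $\theta/(1+\sqrt{1-\theta^2})$. For $\theta=0$, at an on-state, its worst-case convergence is factorial with the sharp constant $L/4$. All these results take $h\to0$ before $k\to\infty$, and they do not cover inexact inner solves or rounding errors.

\end{document}
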